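# A Short Proof of the Quadratic Threshold for Classifying Homogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A test sequence of length $n$ is to be matched with one of two training sequences, drawn from unknown distributions whose nonzero probabilities are all of order $n^{-\alpha}$. Kelly, Wagner, Tularak, and Viswanath proved that comparing Euclidean distances between empirical distributions is universally consistent when $\alpha<2$, and that no test is universally consistent when $\alpha\ge 2$. We give a short, self-contained proof of both statements. The first follows from an approximate Pythagorean identity, and the second from relabeling the alphabet at random. We need no multinomial moments, Poissonization, or estimates of distances between mixtures. The same identity recovers the known order-optimal guarantee for training and test sequences of different lengths.

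## I. Introduction

Consider a reader who holds two documents on different subjects and must decide which subject a third document concerns. The first two documents are all that the reader knows about either subject.

A simple model treats each document as $n$ independent draws from a distribution determined by its subject. If the vocabulary is fixed and $n$ grows, the reader eventually learns both distributions. Text, however, keeps producing new words. Kelly, Wagner, Tularak, and Viswanath [1] therefore let the alphabet grow like $n^\alpha$, with all nonzero probabilities of the same order. Their main result is that reliable classification is possible exactly when $\alpha<2$, a range that extends well beyond the one in which the distributions can be learned.

### A. Contributions

We prove this result in full: achievability for the same test and every $0\le\alpha<2$, and the converse for every $\alpha\ge2$ and every sequence of alphabets of size $\Theta(n^\alpha)$. These are Theorems 1–3 of [1].

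Each direction rests on one short lemma. For achievability, we write a difference of empirical distributions as a sum of centered vectors, one per observation. When its squared length is expanded, all cross terms are orthogonal, and a single inequality bounds every one of them. We never compute the mean or variance of the test statistic, and $\alpha=0$ is not a separate case.

For the converse, we use the fact that a random relabeling turns every string without repeated symbols into the same random string. This applies to any pair of distributions with small probabilities, so no special family of alternatives has to be analyzed.

The proofs also give an explicit error bound for $\alpha<2$, and show that for $\alpha>2$ no test is asymptotically better than guessing in the worst case.

### B. Related Work

Classification from training data on a fixed alphabet was studied by Ziv [2] and Gutman [3]. For growing alphabets, the achievability proof in [1] expands the second moment of the test statistic into multinomial moments of order up to four and tracks their cancellation. The converse there combines a minimax lemma with a chi-squared calculation for mixtures, following Paninski [4].

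Huang and Meyn [5] extend the threshold to unequal lengths, using a different classifier and Poissonization. Gerber and Polyanskiy [6] find the optimal dependence on the separation between the distributions, and Gerber, Jiang, Polyanskiy, and Sun [7] treat general kernels. Both papers expand the variance of a Euclidean-type statistic in an orthonormal basis and collect terms. Kumar, Pote, and Scarlett [8] allow different training lengths and use a Poissonized statistic.

Similar statistics appear in the collision testers of Goldreich and Ron [9] and Batu et al. [10], whose analysis requires covariances between overlapping collisions. Diakonikolas, Gouleakis, Peebles, and Price [11] obtain sharp bounds for these testers, in the two-sample case by a long moment calculation. In our argument, centering each observation first leaves no covariances to compute.

The ideas behind both of our lemmas are classical. The orthogonality in Lemma 1 is that of Hoeffding's decomposition [12], familiar from high-dimensional two-sample testing [13], [14]. Related variance bounds for discrete data appear in [15] and, with centered vectors, in [16]. Lemma 2 is a birthday argument, as in [9]. Its closest antecedent is the converse of Huang and Meyn [5], who restrict to data without repeats, average over two-level distributions, and compare the resulting mixtures through their profiles. Permuting an arbitrary pair removes that comparison. Our contribution is to arrange these ideas so that the calculations in the earlier proofs become unnecessary.

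### C. Outline

Section II fixes notation and states the problem. Section III contains the entire proof. Section IV, which the main result does not need, treats unequal lengths. Section V concludes.

## II. Definitions and Problem Statement

We regard distributions on a finite alphabet $\mathcal A$ as vectors in $\mathbb R^{\mathcal A}$, with inner product $\langle\cdot,\cdot\rangle$, Euclidean norm $\|\cdot\|$, and $L_1$ norm $\|\cdot\|_1$. Let $e_a$ be the unit vector at the symbol $a$. The *type* of a string $x^n$ is

$$\Lambda_{x^n}=\frac1n\sum_{i=1}^n e_{x_i}.$$

The following definitions are those of [1].

**Definition 1.** *A sequence $\{p_n,q_n,\mathcal A_n\}$ is an $\alpha$-large-alphabet source pair if $\mathcal A_n$ is the union of the supports of $p_n$ and $q_n$, and there are constants $\check c,\hat c>0$ such that, for all $n$ and all $a\in\mathcal A_n$,*

$$p_n(a),\,q_n(a)\in\{0\}\cup[\check c\,n^{-\alpha},\ \hat c\,n^{-\alpha}].\tag{1}$$

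Such a pair has $n^\alpha/\hat c\le|\mathcal A_n|\le 2n^\alpha/\check c$.

### A. Problem Statement

For each $n$ we observe independent strings $X^n,Y^n,Z^n$, each with $n$ i.i.d. symbols. The symbols of $X^n$ have distribution $p_n$ and those of $Y^n$ have distribution $q_n$. The symbols of $Z^n$ have distribution $p_n$ under $\mathcal H_0$ and $q_n$ under $\mathcal H_1$. The distributions are unknown, but satisfy

$$\liminf_{n\to\infty}\|p_n-q_n\|_1>0.\tag{2}$$

A test $T_n$ maps the three strings to $\{0,1\}$. Its two error probabilities are those of outputting $1$ under $\mathcal H_0$ and of outputting $0$ under $\mathcal H_1$.

**Definition 2.** *Given alphabets with $|\mathcal A_n|=\Theta(n^\alpha)$, a sequence of tests is $\alpha$-universally consistent if both error probabilities tend to zero for every $\{p_n,q_n\}$ on these alphabets satisfying (1) and (2).*

## III. Testing of $\alpha$-Large-Alphabet Sources

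### A. Achievability

Sampling adds about $2/n$ to the squared distance between two types, whichever distributions generated them. This offset can be much larger than $\|p_n-q_n\|^2$, but it cancels when two distances are compared.

**Theorem 1.** *For $0\le\alpha<2$, the test*

$$\|\Lambda_{Z^n}-\Lambda_{X^n}\|^2\ \underset{\mathcal H_1}{\overset{\mathcal H_0}{\lessgtr}}\ \|\Lambda_{Z^n}-\Lambda_{Y^n}\|^2,\tag{3}$$

*with ties broken arbitrarily, is $\alpha$-universally consistent. Both error probabilities are $O(n^{-1}+n^{\alpha-2})$.*

The proof uses the following approximate Pythagorean identity. The shift $v$ is needed only in Section IV.

**Lemma 1.** *Let $W_1,\dots,W_\ell$ be independent symbols whose distributions $r_1,\dots,r_\ell$ have all probabilities at most $\rho\le1$. Fix a vector $v$ and signs $s_k\in\{-1,1\}$, and put $S=v+\sum_{k=1}^\ell s_ke_{W_k}$ and $\mu=\mathbb E[S]$. Then*

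$$\mathbb E\Big[\big(\|S\|^2-\|\mu\|^2-\ell\big)^2\Big]\le 12\rho\ell\,\big(\|\mu\|^2+\ell\big).$$

*Proof:* Write $S=\xi_0+\xi_1+\dots+\xi_\ell$, where $\xi_0=\mu$ and $\xi_k=s_k(e_{W_k}-r_k)$ for $k\ge1$. Expanding the square gives

$$\|S\|^2-\|\mu\|^2-\ell=\underbrace{\sum_{k=1}^\ell\big(\|\xi_k\|^2-1\big)}_{A}\ +\ 2\underbrace{\sum_{0\le j<k\le\ell}\langle\xi_j,\xi_k\rangle}_{B}.$$

For $k\ge1$ we have $\|\xi_k\|^2=1-2r_k(W_k)+\|r_k\|^2$. This has mean $1-\|r_k\|^2\le1$, and it lies within $2\rho$ of $1$ because $\|r_k\|^2\le\rho$. In particular, $|A|\le2\rho\ell$.

The terms of $B$ are orthogonal. Indeed, given two different pairs of indices, some nonzero index $i$ belongs to exactly one of them. The product of the two terms is then linear in $\xi_i$, which has mean zero and is independent of the other vectors.

For a fixed vector $u$ and $k\ge1$,

$$\mathbb E\big[\langle u,\xi_k\rangle^2\big]=\operatorname{Var}\big(u(W_k)\big)\le\sum_a r_k(a)u(a)^2\le\rho\|u\|^2.\tag{4}$$

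Conditioning on $\xi_j$ and taking $u=\xi_j$, we obtain

$$\mathbb E[B^2]=\sum_{j<k}\mathbb E\big[\langle\xi_j,\xi_k\rangle^2\big]\le\rho\sum_{j<k}\mathbb E\big[\|\xi_j\|^2\big]\le\rho\Big(\ell\|\mu\|^2+\frac{\ell^2}{2}\Big).$$

The lemma follows from $(A+2B)^2\le2A^2+8B^2$ and $\rho^2\le\rho$. ■

*Proof of Theorem 1:* By symmetry, assume $\mathcal H_0$. Let $\rho$ be the largest probability in $p_n$ or $q_n$, and let $\Delta=\|p_n-q_n\|^2$. By (1), $\rho=O(n^{-\alpha})$. By Cauchy–Schwarz and (2),

$$\Delta\ge\|p_n-q_n\|_1^2\,/\,|\mathcal A_n|=\Omega(n^{-\alpha}).\tag{5}$$

Apply Lemma 1, with $\ell=2n$ and $v=0$, to $n(\Lambda_{Z^n}-\Lambda_{X^n})$ and to $n(\Lambda_{Z^n}-\Lambda_{Y^n})$. Their means are $0$ and $n(p_n-q_n)$, so

$$\|\Lambda_{Z^n}-\Lambda_{X^n}\|^2=\frac2n+R,\qquad \|\Lambda_{Z^n}-\Lambda_{Y^n}\|^2=\frac2n+\Delta+R',$$

where $\mathbb E[R^2]$ and $\mathbb E[R'^2]$ are at most $24\rho(n\Delta+2)/n^2$. An error or a tie requires $|R|\ge\Delta/2$ or $|R'|\ge\Delta/2$. By Markov's inequality applied to the squares, this has probability at most

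$$192\,\rho\left(\frac1{n\Delta}+\frac2{(n\Delta)^2}\right)=O\big(n^{-1}+n^{\alpha-2}\big).\qquad\blacksquare$$

### B. Converse

Once the alphabet grows quadratically, there is a nonvanishing chance that no symbol is seen twice. Such data are useless when the symbols have been labeled at random.

**Theorem 2.** *Let $\alpha\ge2$, and let $\{\mathcal A_n\}$ be any alphabets with $|\mathcal A_n|=\Theta(n^\alpha)$. Then no sequence of tests is $\alpha$-universally consistent. If $\alpha>2$, then for every sequence of tests there is a source pair satisfying (1) and (2) for which the two error probabilities sum to at least $1-o(1)$.*

For a permutation $\sigma$ of the alphabet, let $p^\sigma$ denote the distribution of $\sigma(W)$ when $W\sim p$.

**Lemma 2.** *Let $p$ and $q$ be distributions on $\mathcal A$ with all probabilities at most $\rho<1/(3n)$. For every test $T_n$ there is a permutation $\sigma$ such that the two error probabilities of $T_n$ on the pair $(p^\sigma,q^\sigma)$ sum to at least*

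$$\beta=(1-3n\rho)^{3n}.$$

*Proof:* Let $\mathcal D$ be the set of triples $(x^n,y^n,z^n)$ whose $3n$ symbols are all different. Generate the data from $(p,q)$, one symbol at a time. Given the past, each symbol repeats an earlier one with probability at most $3n\rho$. Hence, under either hypothesis, the data lie in $\mathcal D$ with probability at least $\beta>0$.

Now apply one independent, uniformly random permutation $\sigma$ to all the symbols. Given $\sigma$, the result is a sample from $(p^\sigma,q^\sigma)$ under the same hypothesis. Moreover, $\sigma$ sends each fixed element of $\mathcal D$ to a uniformly distributed element of $\mathcal D$.

Let $\theta$ be the fraction of $\mathcal D$ on which $T_n=1$. Averaged over $\sigma$, the error probability is then at least $\beta\theta$ under $\mathcal H_0$ and at least $\beta(1-\theta)$ under $\mathcal H_1$. The sum has average at least $\beta$, so it is at least $\beta$ for some $\sigma$. ■

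*Proof of Theorem 2:* Put $m=|\mathcal A_n|$. Let $p_n$ be uniform on $\mathcal A_n$, and let $q_n$ be uniform on $\lceil m/2\rceil$ of its symbols. All nonzero probabilities lie in $[1/m,2/m]$, and $\|p_n-q_n\|_1=2\lfloor m/2\rfloor/m\to1$. Thus (1) and (2) hold, however each pair is relabeled.

Given tests $\{T_n\}$, relabel the $n$th pair as in Lemma 2 with $\rho=2/m$, which is permitted for all large $n$. Since $m=\Omega(n^2)$, the error probabilities then sum to at least

$$\Big(1-\frac{6n}{m}\Big)^{3n}=\exp\Big(-\frac{18n^2}{m}+o(1)\Big).$$

This is bounded away from zero when $\alpha=2$, and tends to one when $\alpha>2$. ■

*Note:* Randomized tests are covered by letting $\theta$ be the average over $\mathcal D$ of the probability of outputting $1$. Also, Lemma 2 lets us start from any source pair satisfying (1) and (2). The converse therefore holds even if the tester is told the pair up to a relabeling.

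## IV. Testing with Unequal Lengths

The analyses in [5] and [6] allow the training and test sequences to have different lengths. Lemma 1 covers this case as well. Let $X^N$ and $Y^N$ be drawn from distinct distributions $p$ and $q$, and let $Z^n$ be the test sequence. Define $\rho$ and $\Delta$ as in the proof of Theorem 1, and put $t=\min(n,N)$.

**Theorem 3.** *Each error probability of the test (3), applied to $X^N,Y^N,Z^n$, is at most*

$$\frac{252\,\rho}{t\Delta}+\frac{432\,\rho}{Nt\Delta^2}.$$

*Proof:* Assume $\mathcal H_0$ and put $\zeta=\Lambda_{Z^n}-p$. Condition on $Z^n$ and apply Lemma 1 to each training sequence, with $\ell=N$ and $v=-N\Lambda_{Z^n}$. This gives

$$\|\Lambda_{X^N}-\Lambda_{Z^n}\|^2=\|\zeta\|^2+\frac1N+R,\qquad \|\Lambda_{Y^N}-\Lambda_{Z^n}\|^2=\|\zeta+p-q\|^2+\frac1N+R'.$$

The vector $\zeta$ is an average of $n$ independent centered vectors of the kind used in Lemma 1. Hence $\mathbb E[\|\zeta\|^2]\le1/n$ and $\mathbb E[\|\zeta+p-q\|^2]\le\Delta+1/n$. Averaging the bound of Lemma 1 over $Z^n$ yields

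$$\mathbb E[R^2],\ \mathbb E[R'^2]\le\frac{12\rho}{N}\Big(\Delta+\frac2t\Big).$$

The second squared distance minus the first equals $\Delta+L+R'-R$, where $L=2\langle p-q,\zeta\rangle$. By (4), $\mathbb E[L^2]\le4\rho\Delta/n$. An error or a tie requires one of $|L|,|R|,|R'|$ to be at least $\Delta/3$. This has probability at most $9\,\mathbb E[L^2+R^2+R'^2]/\Delta^2$, which gives the stated bound. ■

Suppose the alphabet has $m$ symbols, $\rho=O(1/m)$, and $\|p-q\|_1\ge\epsilon$. Then $\Delta\ge\epsilon^2/m$, and the bound becomes

$$O\left(\frac1{t\epsilon^2}+\frac{m}{Nt\epsilon^4}\right).$$

For fixed $\epsilon$ and $n,N\to\infty$, this recovers the sufficient condition $m=o(\min(N^2,Nn))$ of [5]. For a fixed error probability, it recovers the sample sizes shown in [6] to be optimal, up to constants, for this class of distributions.

## V. Conclusions and Future Work

Both halves of the proof are governed by $n^2\rho$, which for homogeneous sources is the order of the expected number of pairs of equal symbols in the data. When it diverges, the separation in Lemma 1 dominates the fluctuations. When it is bounded, Lemma 2 shows that the data are uninformative with nonvanishing probability. The lower bound in (1) serves only to control the alphabet size in (5). The upper bound cannot be dropped for the test (3), as [1, Lemma 15] shows.

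Lemma 2 does not use the distance between the distributions, so it does not give the dependence on $\epsilon$ in the lower bounds of [6]. It would be interesting to obtain that dependence by an equally direct relabeling argument.
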